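# Universal Online Learning with Bounded Loss: The Cost of Reducing to Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how efficiently universal online learning can be reduced to binary classification. Blanchard and Cosson (2022) showed how to turn a universally consistent binary rule into a universally consistent rule for countably many classes, and hence for any bounded separable near-metric loss. Their reduction is deterministic and calls the binary rule once for every subset of the labels seen so far. We show that an exponential cost is unavoidable. For every value space that is not totally bounded, a black-box reduction with $q_t$ calls in round $t$ and $r_t$ random bits up to round $t$ exists if and only if $\liminf q_t/\log_2 t>1$ and $\liminf (r_t+\log_2 q_t)/t>0$. Thus deterministic reductions need a budget of $2^{\Omega(t)}$ calls per round, while randomized ones need only $(1+\epsilon)\log_2 t$. On uncountable Polish instance spaces, the same holds even if the binary rule is promised to be optimistically universal. On countable instance spaces, this promise makes randomness unnecessary. Finally, the binary tasks used by any reduction must shatter an infinite set of labels. In particular, one-versus-all fails with every decoder.

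## 1. Introduction

**Problem setup.** A learner receives inputs $\mathbb X=(X_t)_{t\ge1}$ from an arbitrary stochastic process on an instance space $\mathcal X$. In round $t$ it predicts $Y_t=f^*(X_t)$ and then observes this value. The target $f^*$ is an unknown measurable map into a value space $(\mathcal Y,\ell)$ with bounded loss. A rule is *universally consistent* under $\mathbb X$ if, for each $f^*$, its average loss vanishes almost surely. It is *optimistically universal* if it is universally consistent under every process for which some rule is.

A *reduction* builds such a rule from a rule for binary classification. It sees the past values, but it reaches the inputs only through *calls*. In a call, it assigns a bit to each past round and receives the binary rule's prediction for the current input. A reduction is *sound* if it yields a universally consistent rule under $\mathbb X$ whenever the binary rule is universally consistent under $\mathbb X$. We ask how many calls and how many random bits a sound reduction needs.

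**Prior work and motivations.** Hanneke (2021) showed that totally bounded value spaces reduce to binary classification, and that all other value spaces are equivalent to classification with countably many classes. Blanchard and Cosson (2022) closed the remaining gap. They observed that the analysis of one-versus-all breaks down with infinitely many classes, and they averaged instead over uncountably many binary tasks, one for each set of labels. If $n_t$ distinct labels have appeared before round $t$, their reduction makes $2^{n_t}$ calls.

Blanchard (2022) then characterized the learnable processes and gave an optimistically universal rule. Later work extended the theory to adversarial responses (Blanchard and Jaillet, 2023) and to general concept classes (Hanneke and Wang, 2024). These works design particular rules. We know of no later work that lowers the cost of converting an arbitrary binary rule, or that proves a lower bound on this cost.

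The finite case suggests that the cost should be small. With $K$ classes known in advance, error-correcting output codes (Dietterich and Bakiri, 1995; Guruswami and Sahai, 1999) and error-correcting tournaments (Beygelzimer et al., 2009) use $O(\log K)$ binary predictions and lose only a constant factor. Fewer than $t$ labels appear before round $t$, so one might expect a deterministic reduction with $O(\log t)$ calls. For a different oracle, empirical risk minimization over thresholds, Li (2026) recently found that deterministic learners can need linearly many calls where randomized ones need logarithmically many.

**Contributions.** A *budget* $(q,r)$ consists of two nondecreasing integer sequences $q_t\ge1$ and $r_t\ge0$. It allows $q_t$ calls in round $t$ and $r_t$ random bits in total up to round $t$. Consider the conditions

$$
\text{(A)}\quad \liminf_{t\to\infty}\frac{q_t}{\log_2 t}>1,
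\qquad\qquad
\text{(B)}\quad \liminf_{t\to\infty}\frac{r_t+\log_2 q_t}{t}>0 .
$$

Throughout, $\mathcal X$ is infinite. Our main result determines all feasible budgets.

**Theorem 1.** *Suppose that $(\mathcal Y,\ell)$ is not totally bounded. A sound reduction with budget $(q,r)$ exists if and only if* (A) *and* (B) *hold.*

Since $n_t<t$, no sound deterministic reduction for countable classification makes $2^{o(n_t)}\mathrm{poly}(t)$ calls. The reduction of Blanchard and Cosson is therefore optimal among deterministic reductions, up to the constant in the exponent. Randomization gives a doubly exponential saving, but only with linearly many random bits. When (A) or (B) fails, our examples for countable classification force the average error to have limit superior $1$.

For totally bounded value spaces, any budget with $q_t\to\infty$ suffices, without randomness (Proposition 7). Hanneke's two cases thus have the same learnable processes but very different costs.

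Blanchard and Cosson also used their reduction to transfer optimistic universality. This is a weaker requirement than soundness, because more is assumed of the binary rule. Its cost depends on the instance space.

**Theorem 2.** *Suppose that $(\mathcal Y,\ell)$ is not totally bounded.*

1. *If $\mathcal X$ is an uncountable Polish space, a reduction with budget $(q,r)$ that preserves optimistic universality exists if and only if* (A) *and* (B) *hold.*
2. *If $\mathcal X$ is countable, such a reduction exists if and only if* (A) *holds, and it can be taken deterministic.*

Last, we show that the use of all subsets of labels is forced on some infinite set of labels, whatever the budget.

**Theorem 3.** *Let $\mathcal S$ be a family of subsets of $\mathbb N$. Suppose that a reduction for countable classification preserves optimistic universality, and that each of its calls has the form $(\mathbf 1_S(Y_u))_{u<t}$ with $S\in\mathcal S$. Then there is an infinite set of labels all of whose finite subsets are shattered by $\mathcal S$.*

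In particular, the closure of $\mathcal S$ in $\{0,1\}^{\mathbb N}$ is uncountable. This excludes one-versus-all, thresholds, the binary digits of the label, and every family of finite VC dimension.

**Outline of the paper.** Section 2 gives the formal setup and reduces the problem to countable classification. Section 3 proves that (B) is necessary, which is the main step. Section 4 gives the matching reductions and proves that (A) is necessary. Section 5 proves Theorem 3.

**Notations.** Logarithms are in base 2, $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, and $\ell_{01}$ is the zero-one loss. A set of rounds is *negligible* if it has density zero. We write $\mathrm{Maj}$ for the majority bit, with ties resolved to $1$. For a string $b$ we set $b_0=0$. *Memorization* predicts the bit given to the first earlier occurrence of the current input, and $0$ if there is none.

## 2. Background and Preliminaries

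### 2.1 Formal setup

**Instance and value space.** The space $\mathcal X$ is an infinite separable metric space with its Borel $\sigma$-algebra. The loss $\ell$ is bounded, measurable, symmetric and not identically zero, and it vanishes exactly on the diagonal. For some constant $c_\ell$ it satisfies $\ell(y_1,y_3)\le c_\ell(\ell(y_2,y_1)+\ell(y_2,y_3))$. The value space is separable: some sequence $(z_i)$ has $\inf_i\ell(z_i,y)=0$ for all $y$. It is *totally bounded* if it has a finite $\epsilon$-net for every $\epsilon>0$. Two examples that are not totally bounded are $(\mathbb N,\ell_{01})$ and the unit ball of an infinite-dimensional separable Hilbert space.

**Online learning.** A rule $f$ is a sequence of measurable maps $f_t:\mathcal X^{t-1}\times\mathcal Y^{t-1}\times\mathcal X\to\mathcal Y$. It is *consistent* under $\mathbb X$ for $f^*$ if
$$\frac1T\sum_{t\le T}\ell\big(f_t(X_{<t},Y_{<t},X_t),Y_t\big)\to0\quad\text{a.s.}$$
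Let SUOL be the set of processes under which some rule is universally consistent. Let SMV be the set of processes that, for each countable measurable partition of $\mathcal X$, almost surely visit $o(T)$ cells up to time $T$.

**Theorem 4** (Hanneke, 2021; Blanchard and Cosson, 2022; Blanchard, 2022). *For all $\mathcal X$ and $(\mathcal Y,\ell)$ as above, $\mathrm{SUOL}=\mathrm{SMV}$ and an optimistically universal rule exists.*

We fix an optimistically universal binary rule $f^{\mathrm{ou}}$.

**Reductions.** A reduction $R$ with budget $(q,r)$ has a tape of independent fair bits, independent of $\mathbb X$. Given a binary rule $f$, it makes at most $q_t$ successive calls in round $t$ and then predicts. A call is any string $b\in\{0,1\}^{t-1}$, and its answer is $f_t(X_{<t},b,X_t)$. Each call, and the prediction, is a measurable function of $Y_{<t}$, of all answers received so far, and of the first $r_t$ bits of the tape. The reduction may not read the inputs, since it could otherwise ignore $f$ and use Theorem 4.

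We write $R[f]$ for the resulting randomized rule. Its consistency is understood almost surely over the process and the tape. The reduction *preserves optimistic universality* if $R[f]$ is optimistically universal whenever $f$ is. By Theorem 4, sound reductions have this property. The reduction is *memoryless* if it never uses answers from earlier rounds.

### 2.2 Comparing the general setting to countable classification

Lower bounds pass from $(\mathbb N,\ell_{01})$ to other spaces through the embedding used by Hanneke (2021).

**Lemma 5.** *Suppose that $(\mathcal Y,\ell)$ is not totally bounded. If it has a reduction that is sound, or that preserves optimistic universality, then so does $(\mathbb N,\ell_{01})$, with the same budget.*

**Proof.** There are $\epsilon>0$ and values $v_1,v_2,\dots$ at pairwise loss at least $\epsilon$. Present label $i$ to the reduction as $v_i$. Its prediction $\hat y$ satisfies $\ell(\hat y,v_i)<\epsilon/(2c_\ell)$ for at most one $i$. Output this $i$, or $1$ if there is none. Each mistake then costs the original reduction at least $\epsilon/(2c_\ell)$. ∎

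For upper bounds we discretize as in Hanneke (2021) and Blanchard and Cosson (2022), with $h_k(y)=\min\{i:\ell(z_i,y)<2^{-k}\}$. To stay within budget we use only one scale in each round.

**Lemma 6.** *Let $R_1,R_2,\dots$ be memoryless reductions for $(\mathbb N,\ell_{01})$ with budget $(q,r)$. There is a reduction $R$ for $(\mathcal Y,\ell)$ with the same budget such that, for all $f,\mathbb X,f^*$: if each $R_k[f]$ is consistent under $\mathbb X$ for $h_k\circ f^*$, then $R[f]$ is consistent under $\mathbb X$ for $f^*$.*

**Proof.** In round $t$, choose a scale $k_t$, run round $t$ of $R_{k_t}$ on the labels $h_{k_t}(Y_{<t})$, and predict $z_i$, where $i$ is its output. The round *fails* if $i\ne h_{k_t}(Y_t)$. Let $k_t$ be the largest $k\le\sqrt t$ such that at most $2^{-k}t$ earlier rounds have failed at scale $k$. Set $k_t=1$ if there is no such $k$.

Since $R_k$ is memoryless, each failure at scale $k$ is also a mistake of $R_k[f]$ with the same tape. These failures are almost surely negligible for every $k$, so $k_t\to\infty$. A scale $k\ge2$ has at most $2^{-k}T+1$ failures up to time $T$. For every $K$, the total number of failures is therefore at most $O(1)+2^{-K}T+\sqrt T$. Hence failures are negligible. In all other rounds the loss is below $2^{-k_t}$, which tends to $0$. ∎

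**Proposition 7.** *If $\mathcal Y$ is infinite and totally bounded, a sound reduction with budget $(q,r)$ exists if and only if $q_t\to\infty$. It can be taken deterministic.*

**Proof.** Choose $(z_i)$ to contain a finite net at every scale, so that each $h_k$ has finite range. If $q_t\to\infty$, let $R_k$ make one call for each binary digit of the label, as soon as the budget allows. Its mistakes form a finite union of negligible sets, and Lemma 6 applies.

Conversely, suppose that $q_t\le q$ for all $t$. Take inputs i.i.d. uniform on $2^q+1$ points whose values are at pairwise loss at least some $\epsilon>0$. Let the binary rule be memorization. Given the past and the tape, the reduction has at most $2^q$ possible predictions. One of the values is at loss at least $\epsilon/(2c_\ell)$ from all of them. The expected loss in every round is thus bounded away from zero. ∎

### 2.3 Why short codes do not suffice

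Universal consistency says that, for each fixed set $S$ of labels, the binary rule almost surely learns $\mathbf 1_S\circ f^*$. The exceptional event may depend on $S$. A short code has to be fitted to the labels that happen to occur. Its binary tasks are then random, and the binary rule may fail on exactly those tasks.

We exploit this with a binary rule that simulates the reduction and answers each of its calls with an uninformative majority bit. The difficulty is to keep this rule universally consistent. We draw $n$ labels so that two things hold at once. The calls of the reduction do not depend on which labels were drawn, and the pattern of every fixed $S$ on these labels is nearly exchangeable. Such a pattern is either nearly constant, in which case the majority bit is nearly always right, or it is unlikely to be among $2^{o(n)}$ given calls.

## 3. An exponential lower bound for countable classification

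In the lower bounds we identify a countably infinite subset of $\mathcal X$ with $\mathbb N$. The target is $f^*(i)=i$ on $\mathbb N$ and $f^*=1$ elsewhere.

A *$(k,n)$-block after time $T$* occupies rounds $T+1,\dots,T'$, where $T'=T+(k+k^2)n$. It is given by $\omega=(a,j)$, with labels $a_1<\dots<a_n$ and indices $j_t\in[n]$.

- The first $kn$ rounds are *introduction rounds*. They form $n$ runs of length $k$, and the $i$-th run has label $a_i$.
- The last $k^2n$ rounds are *test rounds*. Test round $t$ has label $a_{j_t}$.

The *pattern* of a call $b$ in a test round is $s(b)=(b_{T+k},b_{T+2k},\dots,b_{T+nk})\in\{0,1\}^n$. For $S\subset\mathbb N$, write $s^S=(\mathbf 1_S(a_i))_{i\le n}$.

We will use successive blocks $k=2,3,\dots$, where block $k$ is a $(k,n_k)$-block and $n_k$ exceeds the number of rounds before it. Two facts follow.

**(F1)** Consider a set of block rounds that, for all large $k$, contains at most $4n_k$ test rounds of block $k$ and no introduction round other than the first of a run. This set is negligible, because it has at most $1+5u/k$ elements among the first $u$ rounds of such a block. In particular, the blocks show $o(t)$ distinct labels by time $t$.

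**(F2)** If a learner is right in at most $n_k$ test rounds of block $k$ for all large $k$, its average error has limit superior $1$. Indeed, this average is at least $(k^2-1)/(k^2+k+1)$ at the end of block $k$.

The first lemma uses the random-scale martingale argument of Drucker (2013) and Feige et al. (2017).

**Lemma 8.** *Let $M\subset\mathbb N$ be infinite, $n\ge2$ and $\epsilon>0$. There is a finitely supported random tuple $a_1<\dots<a_n$ in $M$ such that, for every $S\subset\mathbb N$, the law of $s^S$ is within $\epsilon$ in total variation of an exchangeable law.*

**Proof.** Take $L\ge n^2/\epsilon^2$. Label the leaves of the complete $n$-ary tree of depth $L$, from left to right, by increasing elements of $M$. Draw $d$ uniformly from $\{0,\dots,L-1\}$ and a uniform node $v$ of depth $d$, with children $v_1,\dots,v_n$. Given $v$, draw each $a_i$ independently and uniformly among the leaves below $v_i$.

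Fix $S$, and let $p(v)$ be the fraction of the leaves below $v$ that lie in $S$. Along a uniform path from the root, $p$ is a martingale in $[0,1]$. The expected squares of its $L$ increments sum to at most $1$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i\le n}|p(v_i)-p(v)|\le n/\sqrt L\le\epsilon .$$
Given $v$, the bits of $s^S$ are independent with means $p(v_i)$. Couple them coordinatewise with i.i.d. bits of mean $p(v)$. The new vector is exchangeable, and it differs from $s^S$ with probability at most $\epsilon$. ∎

Suppose that a set $Q_t\subset\{0,1\}^n$ is given for each test round. We call the answers during a block *evasive* if

- every call $b$ in an introduction round $t$ is answered $b_{t-1}$, and
- every call $b$ in a test round $t$ with $s(b)\in Q_t$ is answered $\mathrm{Maj}(s(b))$.

The next lemma is the core of the paper. It uses Ramsey's theorem to make an algorithm ignore the identity of its data, an idea from Yao (1981) that was applied to learning by Alon et al. (2019).

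**Lemma 9.** *Let $R$ be a reduction for $(\mathbb N,\ell_{01})$ whose budget violates* (B). *Let $k\ge2$ and $T\ge0$, and let $\mathcal H\subset\mathbb N^T$ be finite and nonempty. There are $n>T$, a finitely supported law $\nu$ on $(k,n)$-blocks $\omega$ after time $T$, and sets $Q_t(\omega)$ determined by the labels of the block before round $t$, with the following properties.*

1. *With $\nu$-probability at least $1-2^{-k}$, the following holds for every tape, every label history in $\mathcal H$ and all answers up to time $T$. If the answers during the block are evasive, then $R$ is right in at most $n$ test rounds.*
2. *For each $S\subset\mathbb N$, with $\nu$-probability at least $1-2^{-k}$, at most $n$ test rounds satisfy*
$$s^S\in Q_t(\omega)\quad\text{and}\quad \mathrm{Maj}(s^S)\ne s^S_{j_t}.\tag{1}$$

**Proof.** Let $\epsilon=2^{-k}/(3k^2)$. A *state* consists of a history in $\mathcal H$, the answers up to time $T$, and the first $r_{T'}$ bits of the tape. There are at most $C2^{r_{T'}}$ states, where $C=|\mathcal H|2^{q_1+\dots+q_T}$ does not depend on $n$. Choose $n>\max(T,2ek^2)$ such that
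$$C\,2^{r_{T'}}q_{T'}\le\epsilon\,2^{\epsilon n}.\tag{2}$$
This is possible because $r_t+\log q_t=o(t)$ along a subsequence and the budget is nondecreasing. It suffices to take $n=\lfloor (t-T)/(k+k^2)\rfloor$ for a large $t$ in that subsequence.

The *blind run* from a state on a block $\omega$ is the run of $R$ in which every call is answered $b_{t-1}$ in introduction rounds and $\mathrm{Maj}(s(b))$ in test rounds. Let $Q_t(\omega)$ be the set of patterns of all calls made in round $t$, over the blind runs from all states. It depends only on the labels of the block before round $t$, and $|Q_t(\omega)|\le\epsilon2^{\epsilon n}$ by (2). By induction on the calls, every run from a state with evasive answers is a blind run.

Color each increasing $n$-tuple $a$ by the table $(Q_t(a,j))_{t,j}$. There are finitely many colors. By Ramsey's theorem, some infinite $M\subset\mathbb N$ has all its increasing $n$-tuples of one color. Define $\nu$ by drawing $a$ from Lemma 8 with this $M$ and $\epsilon$, and drawing the $j_t$ uniformly, independently of each other and of $a$. Under $\nu$, the set $Q_t$ is a function of the indices before round $t$ alone.

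*Property 1.* Fix a state and $a$. In the blind run, the prediction in a test round is determined by the earlier indices. It is thus right with conditional probability at most $1/n$. The probability of at least $n$ right test predictions is at most
$$\binom{k^2n}{n}n^{-n}\le(ek^2/n)^n\le2^{-n}.$$
By (2) there are at most $\epsilon2^n$ states. A union bound gives probability at most $\epsilon\le2^{-k}$.

*Property 2.* Fix $S$ and a test round $t$, and condition on the indices before $t$. The set $Q_t$ is now fixed, while $a$ and $j_t$ keep their laws and remain independent. Let $\kappa(s)\le n/2$ be the number of bits of $s$ that differ from $\mathrm{Maj}(s)$. The probability of (1) is
$$\mathbb E\Big[\frac{\kappa(s^S)}{n}\,\mathbf 1(s^S\in Q_t)\Big].$$
Replacing $s^S$ by the exchangeable vector of Lemma 8 changes this by at most $\epsilon$. Patterns with $\kappa(s)\le\epsilon n$ contribute at most $\epsilon$. Under an exchangeable law, any other pattern has probability at most
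$$\binom n{\kappa(s)}^{-1}\le2^{-\kappa(s)}\le2^{-\epsilon n}.$$
Hence (1) has probability at most $2\epsilon+|Q_t|2^{-\epsilon n}\le3\epsilon$. The expected number of test rounds satisfying (1) is at most $3\epsilon k^2n=2^{-k}n$, and Markov's inequality concludes. ∎

**Proposition 10.** *If the budget of a reduction $R$ for $(\mathbb N,\ell_{01})$ violates* (B)*, then $R$ is not sound.*

**Proof.** Apply Lemma 9 successively for $k=2,3,\dots$, with $\mathcal H$ the finite set of label sequences that the earlier blocks can produce. Draw the blocks $\omega_k$ independently, and let $\mathbb X$ be their concatenation.

Define a binary rule $f$ as follows. In introduction rounds it answers $b_{t-1}$. In a test round it computes $Q_t$ from the past inputs, taking $Q_t=\emptyset$ if they match no block in the support. It answers $\mathrm{Maj}(s(b))$ if $s(b)\in Q_t$, and uses memorization otherwise.

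Fix a binary target, and let $S$ be the set of integers on which it equals $1$. In introduction rounds, $f$ can err only at the start of a run. In a test round memorization is right, so $f$ can err only if (1) holds. By Property 2, Borel–Cantelli and (F1), $f$ is consistent. Thus $f$ is universally consistent under $\mathbb X$.

The answers of $f$ are evasive in every block. By Property 1, Borel–Cantelli and (F2), the average error of $R[f]$ almost surely has limit superior $1$. ∎

### 3.1 Optimistically universal binary rules

The rule just constructed relies on the blocks being drawn from their intended laws. It can fail under a process whose blocks are chosen to suit the target. To prevent this, we precede each block by a *certificate*, a list of inputs that announces the block. We show that no SMV process can announce atypical blocks infinitely often.

Let $R$ violate (B). For $k=2,3,\dots$ we define, in this order, a certificate phase of $m_k$ rounds with label $1$, and then a block with law $\nu_k$ and finite support $\Omega_k$. Write $\nu_{<k}=\prod_{2\le i<k}\nu_i$. Call a list of $m$ elements of $\prod_{2\le i<k}\Omega_i$ *balanced* if each element $v$ occurs at least $m\nu_{<k}(v)/2$ times.

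Choose $m_k\ge1$ at least as large as the number of earlier rounds, and so large that $m_k$ independent draws from $\nu_{<k}$ are balanced with probability at least $1-2^{-k}$. Then obtain $\nu_k$ from Lemma 9, with $T$ the end of the certificate phase and $\mathcal H$ the set of possible label histories.

Let $\mathcal W=[0,1]\times\prod_{k\ge2}\Omega_k$, with the measure $\mu=\mathrm{Leb}\otimes\prod_k\nu_k$, and write $w_k$ for the $\Omega_k$-coordinate of $w\in\mathcal W$. By Kuratowski's theorem, all uncountable Polish spaces are Borel isomorphic. Since our notions depend only on the Borel structure, we may take $\mathcal X=\mathbb N\sqcup\mathcal W$.

An input sequence *certifies* $\omega\in\Omega_k$ if the inputs of the $k$-th certificate phase are distinct points of $\mathcal W$, all have $w_k=\omega$, and their prefixes $(w_2,\dots,w_{k-1})$ form a balanced list.

**Lemma 11.** *Let $\mathbb X\in\mathrm{SMV}$, and let $C_k\subset\Omega_k$ satisfy $\sum_k\nu_k(C_k)<\infty$. Almost surely, $\mathbb X$ certifies an element of $C_k$ for only finitely many $k$.*

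**Proof.** Choose $K$ with $\sum_{k\ge K}\nu_k(C_k)\le1/2$. For $k\ge K$, the sets
$$A_k=\{w\in\mathcal W:\ w_k\in C_k,\ \ w_i\notin C_i\text{ for }K\le i<k\}$$
are disjoint. The prefixes that avoid $C_i$ for all $K\le i<k$ have $\nu_{<k}$-mass at least $1/2$. A certificate for an element of $C_k$ therefore contains at least $m_k/4$ distinct points of $A_k$.

We now refine these sets so as to separate the visited points, as in Blanchard (2022). Choose $\delta_k>0$ such that, with probability at least $1-2^{-k}$, any two distinct inputs of the $k$-th certificate phase are more than $\delta_k$ apart. Split $A_k$ into countably many Borel cells of diameter at most $\delta_k$. Together with the complement of $\bigcup_kA_k$, these cells partition $\mathcal X$.

By Borel–Cantelli, almost surely for all large $k$, certifying an element of $C_k$ requires visiting $m_k/4$ cells by time $2m_k$. Since $\mathbb X\in\mathrm{SMV}$, this happens only finitely often. ∎

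**Proposition 12.** *Let $\mathcal X$ be an uncountable Polish space. If the budget of a reduction $R$ for $(\mathbb N,\ell_{01})$ violates* (B)*, then $R$ does not preserve optimistic universality.*

**Proof.** Define a binary rule $f$ as follows. Suppose that round $t$ lies in block $k$, that the inputs certify some $\omega\in\Omega_k$, and that the inputs of the block up to and including round $t$ follow $\omega$. Then $f$ answers $b_{t-1}$ in an introduction round, and $\mathrm{Maj}(s(b))$ in a test round with $s(b)\in Q_t(\omega)$. In every other case, $f$ answers as $f^{\mathrm{ou}}$ does.

*The rule $f$ is optimistically universal.* Fix $\mathbb X\in\mathrm{SMV}$ and a binary target, equal to $\mathbf 1_S$ on $\mathbb N$. Let $C_k$ be the set of blocks in $\Omega_k$ for which more than $n_k$ test rounds satisfy (1). By Property 2, $\nu_k(C_k)\le2^{-k}$. By Lemma 11, almost surely only finitely many of these blocks are certified. By (F1), the rounds where $f$ errs and $f^{\mathrm{ou}}$ does not are negligible. Hence $f$ is consistent.

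*A process on which $R[f]$ fails.* Draw $\omega_k\sim\nu_k$ independently. Given these, draw all certificate inputs independently, those of phase $k$ from $\mu(\cdot\mid w_k=\omega_k)$. Let the inputs of block $k$ follow $\omega_k$. The certificate inputs are almost surely distinct, so by Borel–Cantelli $\omega_k$ is certified for all large $k$. The answers in these blocks are evasive. By Property 1 and (F2), the average error of $R[f]$ almost surely has limit superior $1$.

*This process is in* SMV. For a Borel set $A\subset\mathcal W$, put $\psi_k(\omega)=\mu(A\mid w_k=\omega)-\mu(A)$. The functions $\psi_k(w_k)$ are the projections of $\mathbf 1_A$ on mutually orthogonal subspaces of $L^2(\mu)$, namely the centered functions of $w_k$. Hence $\sum_k\mathbb E\,\psi_k(\omega_k)^2\le1$, and $\psi_k(\omega_k)\to0$ almost surely. By the strong law of large numbers, applied conditionally on $(\omega_k)$, the fraction of certificate inputs that lie in $A$ tends to $\mu(A)$ almost surely.

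Now let $(B_i)$ be a countable measurable partition of $\mathcal X$. For each $L$, the certificate inputs up to time $T$ almost surely visit at most
$$L+\Big(\mu\big(\mathcal W\cap\textstyle\bigcup_{i>L}B_i\big)+o(1)\Big)T$$
cells. Letting $L\to\infty$ shows that they visit $o(T)$ cells. The block inputs take $o(T)$ values by (F1). The process is therefore in $\mathrm{SMV}=\mathrm{SUOL}$, and $R[f]$ is not optimistically universal. ∎

## 4. Reductions with logarithmically many calls

### 4.1 A sound reduction under (A) and (B)

We sample the binary tasks of Blanchard and Cosson, and we save random bits by the argument of Newman (1991). Given $G:\{0,1\}^n\to\{0,1\}$, say that a tuple $(s^1,\dots,s^q)$ of vectors in $\{0,1\}^n$ *decodes* $G$ to $y\in[n]$ if $y$ is the unique minimizer of $d_i=|\{l:G(s^l)\ne s^l_i\}|$.

**Lemma 13.** *For every $c>1$ there are $\delta\in(0,1/6)$ and $\beta>0$ such that the following holds for all large $t$ and all $1\le n\le t$. There is a list of $2^{n+\lceil\log t\rceil}$ tuples of length $q=\lceil c\log t\rceil$ such that, whenever $\mathbb P_s[G(s)\ne s_y]\le\delta$ for uniform $s$, all but a fraction $2t^{-\beta}$ of the tuples decode $G$ to $y$.*

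**Proof.** Let $\Delta$ be the relative entropy, in bits, of $\mathrm{Bernoulli}(2\delta)$ with respect to $\mathrm{Bernoulli}(1/2-\delta)$. It tends to $1$ as $\delta\to0$, so we can fix $\delta$ with $c\Delta>1$.

Fix $G$ and $y$ as in the statement, and draw a uniform tuple. For $i\ne y$ we have $\mathbb P_s[G(s)\ne s_i]\ge1/2-\delta$. Decoding fails only if $d_y\ge2\delta q$, or $d_i\le2\delta q$ for some $i\ne y$. By the Hoeffding and Chernoff bounds, this has probability at most $e^{-2\delta^2q}+t2^{-q\Delta}$. For some $\beta\in(0,1/2]$ and all large $t$, this is at most $t^{-\beta}$.

Now draw the whole list independently. By Hoeffding's inequality, the fraction of failures for $(G,y)$ exceeds $2t^{-\beta}$ with probability at most $\exp(-2\cdot2^nt^{1-2\beta})\le e^{-2\cdot2^n}$. There are at most $n2^{2^n}<e^{2\cdot2^n}$ pairs $(G,y)$, so some list works for all of them. ∎

**Proposition 14.** *Under* (A) *and* (B)*, there is a sound memoryless reduction for $(\mathbb N,\ell_{01})$ with budget $(q,r)$.*

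**Proof.** Fix $1<c<\liminf q_t/\log t$. Let $V_t$ be the set of labels seen before round $t$, and identify it with $[n_t]$ in increasing order. For $s\in\{0,1\}^{V_t}$, one call evaluates
$$G_t(s)=f_t\big(X_{<t},(s_{Y_u})_{u<t},X_t\big).$$
If $2^{n_t}\le q_t$, decode $G_t$ with the tuple of all vectors $s$. Otherwise, if $n_t+\lceil\log t\rceil\le r_t$, use that many initial bits of the tape to select a tuple from the list of Lemma 13, and decode with it. Predict $1$ if neither case applies, if the minimizer is not unique, or if $t$ is too small for the lemma or the budget.

Let $f$ be universally consistent under $\mathbb X$, and fix $f^*$. Then $\mathbb X\in\mathrm{SMV}$, so $n_t=o(t)$ almost surely. By (B), one of the two cases applies in all large rounds.

Let $\sigma\subset\mathbb N$ contain each label independently with probability $1/2$. Let $e_t$ be the probability over $\sigma$ that $f$ errs in round $t$ on the target $\mathbf 1_\sigma\circ f^*$. As in Blanchard and Cosson (2022), Fubini's theorem shows that, for almost every trajectory, the average error of $f$ vanishes for almost every $\sigma$. By dominated convergence, $\sum_{t\le T}e_t=o(T)$ almost surely. The rounds with $e_t>\delta$ or $Y_t\notin V_t$ are therefore negligible.

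In any other round, $\mathbb P_s[G_t(s)\ne s_{Y_t}]=e_t\le\delta$. The first case then decodes correctly, because $\delta<1/2-\delta$. Let $E_t$ be the event that $t$ is such a round, a tuple from the list is used, and the prediction is wrong. The tape is independent of $\mathbb X$, so $\mathbb P[E_t]\le2t^{-\beta}$. Hence $\sum_t\mathbf 1_{E_t}/t<\infty$ almost surely, and these rounds are negligible by Kronecker's lemma. ∎

If random bits are not limited, the tuple can be drawn directly and no list is needed.

### 4.2 A deterministic reduction for deterministic inputs

**Proposition 15.** *Under* (A)*, there is a deterministic memoryless reduction $R$ for $(\mathbb N,\ell_{01})$, with at most $q_t$ calls in round $t$, such that the following holds. If $f$ is universally consistent under a deterministic sequence $x$, then so is $R[f]$.*

**Proof.** We build a nested version of the greedy code of Gilbert (1952). Fix $1<c<\liminf q_t/\log t$, and fix $\delta\in(0,1/2)$ with $c(1-H(\delta))\ge1$, where $H$ is the binary entropy. Let $\mathcal P_1=\{[0,1)\}$, and obtain $\mathcal P_{m+1}$ from $\mathcal P_m$ by halving a longest interval. Each of the $m$ intervals of $\mathcal P_m$ has length at least $1/(2m)$. Put $m(i)=\lceil c\log(i+1)\rceil$.

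We choose inductively functions $\phi_i:[0,1)\to\{0,1\}$ that are constant on the intervals of $\mathcal P_{m(i)}$. The functions $\phi_1,\dots,\phi_{i-1}$ can be read as words of length $m(i)$. Their Hamming balls of radius $\delta m(i)$ cover at most $(i-1)2^{H(\delta)m(i)}<2^{m(i)}$ words. Take $\phi_i$ outside these balls. Then $\|\phi_i-\phi_{i'}\|_1>\delta/2$ for all $i\ne i'$.

Let $\iota(y)$ be the rank of label $y$ in order of first appearance. The function
$$G_t(\theta)=f_t\big(x_{<t},(\phi_{\iota(y_u)}(\theta))_{u<t},x_t\big),\qquad\theta\in[0,1),$$
is constant on the intervals of $\mathcal P_{m(n_t)}$. It can be computed with $m(n_t)\le\lceil c\log t\rceil$ calls, which is within budget for large $t$. In those rounds, predict a past label $y$ that minimizes $\|G_t-\phi_{\iota(y)}\|_1$.

Fix $x$ and $f^*$, and set $\iota=1$ on labels that never appear. For each $\theta$, the map $\phi_{\iota(f^*(\cdot))}(\theta)$ is a fixed measurable binary target, so $f$ is consistent for it. Integrating over $\theta$ gives
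$$\sum_{t\le T}\|G_t-\phi_{\iota(y_t)}\|_1=o(T).$$
A mistake in a large round requires a new label or a term of at least $\delta/4$. Both kinds of rounds are negligible, the first because $x\in\mathrm{SMV}$. ∎

**Remark.** With $\iota(y)=y$, the binary targets do not depend on the trajectory. The same proof, with Fubini's theorem, then gives a sound deterministic reduction with $O(\log(1+\max_{u<t}Y_u))$ calls. So the lower bound of Section 3 has to use very large labels. It measures the cost in terms of time, or of the number of labels seen.

### 4.3 Necessity of (A)

A counterexample on a single input sequence can always be made optimistically universal.

**Lemma 16.** *Let a binary rule $g$ be universally consistent under a deterministic sequence $x$. Some optimistically universal rule gives the same answers as $g$ to all calls along $x$.*

**Proof.** Follow $g$ as long as the inputs agree with $x$, and $f^{\mathrm{ou}}$ afterwards. On the event $\mathbb X=x$, this rule is $g$. Off this event, it agrees with $f^{\mathrm{ou}}$ in all large rounds. ∎

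The next proof is an elementary converse bound for a noisy channel with feedback.

**Proposition 17.** *If the budget of a reduction $R$ for $(\mathbb N,\ell_{01})$ violates* (A)*, then $R$ does not preserve optimistic universality.*

**Proof.** Concatenate blocks $k=2,3,\dots$ with $a_i=i$ and independent uniform indices. In block $k$, put $p=k^{-2}$ and $q=q_{T'}$. Since (A) fails, $q\le(1+o(1))\log n$ along a sequence of values of $n$. As $\log(2-2p)<1$, we can choose $n=n_k>T$ with
$$q\le2^n\qquad\text{and}\qquad(2-2p)^q/n\le2^{-k}k^{-2}.$$
For each test round $t$ and each $s\in\{0,1\}^n$, draw an independent bit $\xi_t(s)$ of mean $p$. Let $g$ answer $b_{t-1}$ in introduction rounds. In a test round with input $i\in[n]$, let it answer $s(b)_i\oplus\xi_t(s(b))$. On other inputs let it answer $0$.

For a fixed $s$, the sum of $\xi_t(s)$ over the block is binomial with mean $n$. By the Chernoff bound, it exceeds $4n$ with probability at most $(e^3/4^4)^n\le8^{-n}$. A union bound over $s$, Borel–Cantelli and (F1) show that, almost surely, $g$ is consistent on the realized sequence for all binary targets at once.

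Now fix a test round $t$, and condition on the tape and on all earlier rounds. A repeated pattern returns a known answer, so we may assume that $R$ asks exactly $q$ distinct patterns. Each of the $2^q$ answer strings determines the calls and the prediction. The probability that $j_t$ equals this prediction and that the noise produces this string is at most $(1-p)^q/n$. So $R$ is right with probability at most $2^{-k}k^{-2}$. By Markov's inequality, Borel–Cantelli and (F2), its average error almost surely has limit superior $1$.

By Fubini's theorem, we can fix the indices and the noise so that both conclusions hold, the second for almost every tape. Lemma 16 completes the proof. ∎

**Proof of Theorems 1 and 2.** By Lemma 5, it suffices to prove necessity for $(\mathbb N,\ell_{01})$. Proposition 17 gives (A) in all cases. Proposition 10 gives (B) in Theorem 1, and Proposition 12 gives it in the first part of Theorem 2. In both of these statements, sufficiency follows from Proposition 14 and Lemma 6.

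Finally, let $\mathcal X$ be countable, assume (A), and let $f$ be optimistically universal. Almost every trajectory of a process in SMV visits $o(T)$ points. Each such trajectory is itself a deterministic process in SMV, so $f$ is universally consistent under it. Proposition 15 and Lemma 6 give a deterministic reduction $R$ such that $R[f]$ is universally consistent under each such trajectory. Hence $R[f]$ is optimistically universal. ∎

## 5. The binary tasks that a reduction must use

We use the following theorem of Rosenthal (1974). Every sequence of subsets of a set has a subsequence whose indicators converge pointwise, or a subsequence that is *independent*. The latter means that any finitely many of its terms, each possibly complemented, have a common point.

**Proof of Theorem 3.** Replace $\mathcal S$ by its closure in $\{0,1\}^{\mathbb N}$, which has the same traces on finite sets. Apply Rosenthal's theorem to the sets $\{S\in\mathcal S:i\in S\}$, $i\in\mathbb N$. An independent subsequence gives the conclusion. Otherwise there are labels $a_1<a_2<\cdots$ such that $(\mathbf 1_S(a_i))_i$ is eventually constant for every $S\in\mathcal S$. We show that the reduction then fails.

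Let the inputs be independent, with $X_t$ uniform on $\{a_i:\lceil\sqrt t\rceil\le i<2\lceil\sqrt t\rceil\}$. Let $g$ answer $b_{t-1}$ if $b=(\mathbf 1_S(x_u))_{u<t}$ for some $S\in\mathcal S$, and use memorization otherwise.

Fix any trajectory and any binary target. Suppose first that every prefix of the binary label sequence comes from a member of $\mathcal S$. By compactness, the whole sequence does. It is then eventually constant, and $g$ makes finitely many mistakes. Otherwise, $g$ uses memorization in all large rounds and makes $O(\sqrt T)$ mistakes by time $T$. So $g$ is universally consistent under every trajectory.

Each call $b$ of the reduction is answered $b_{t-1}$. Its prediction is thus independent of $X_t$, and is right with probability at most $t^{-1/2}$. Since $\sum_t t^{-3/2}<\infty$, Kronecker's lemma shows that its average error tends to $1$ almost surely. Fix a trajectory on which this holds for almost every tape. By Lemma 16, the reduction does not preserve optimistic universality, a contradiction. ∎

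## 6. Conclusion

We determined the budgets of calls and random bits with which universal online learning reduces to binary classification. The reduction of Blanchard and Cosson uses exponentially many calls and all subsets of the labels. Every sound deterministic reduction needs exponentially many calls. Every sound reduction needs a family of tasks that realizes all finite patterns on some infinite set of labels. With linearly many random bits, the number of calls drops to $(1+\epsilon)\log_2t$ per round, and $(1+o(1))\log_2t$ is not enough.

Two questions remain. Our calls relabel the entire history, because universal consistency under $\mathbb X$ gives no guarantee on subsamples. We do not know whether the exponential bound holds for reductions that may also discard or reorder past rounds. Also, Theorem 2 leaves open the cost of preserving optimistic universality on uncountable separable metric spaces that are not standard Borel.
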